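# A DIRECT PROOF OF THE LOCAL CONVERGENCE OF THE RIEMANNIAN AUGMENTED LAGRANGIAN METHOD UNDER VARIATIONAL SUFFICIENCY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou, Ding and Zhang established the local convergence of the inexact Riemannian augmented Lagrangian method (RALM) under the manifold variational sufficient condition, with no uniqueness assumption on the multiplier. Their proof identifies the method with a localized proximal point algorithm and applies Rockafellar's theory of that algorithm. We give a short proof from the definition of variational sufficiency. It rests on one inequality, obtained by completing a square. As in their work, the subproblems are restricted to a neighborhood of the solution, the dual step size is the penalty parameter minus the level of sufficiency, and the initial multiplier is close to the local dual solution set. Under quadratic growth of the local dual function and a relative stopping criterion, the multipliers converge Q-linearly. If the sufficient condition is also strong, the primal iterates converge R-linearly. The proof gives a better rate bound and needs neither the tightest stopping criterion nor the additional gradient test of the original statement.

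**Key words.** nonsmooth optimization on Riemannian manifolds, variational sufficiency, augmented Lagrangian method, quasi-Fejér monotonicity, rate of convergence

**MSC codes.** 90C30, 90C46, 49J52, 65K05

## 1. Introduction.

We study the composite problem

$$
\min\ f(x)+\theta(g(x))\quad\text{s.t.}\quad x\in\mathcal M. \tag{1.1}
$$

Here $\mathcal M$ is a connected Riemannian manifold with distance $d_{\mathcal M}$, and $\mathbb Y$ is a Euclidean space. The maps $f:\mathcal M\to\mathbb R$ and $g:\mathcal M\to\mathbb Y$ are of class $C^1$, and $\theta:\mathbb Y\to(-\infty,\infty]$ is proper, closed and convex. The augmented Lagrangian with parameter $\rho>0$ is

$$
l^\rho(x,y)=\inf_u\Big\{f(x)+\theta(g(x)+u)-\langle y,u\rangle+\frac\rho2\|u\|^2\Big\}.
$$

Given $\mathcal U\subset\mathcal M$, penalty parameters $\rho_k$ and step sizes $c_k$, the inexact RALM [4, 16] computes

$$
\begin{cases}
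x^{k+1}\approx\bar x^{k+1}\in\operatorname*{argmin}\limits_{x\in\mathcal U}\ l^{\rho_k}(x,y^k),\\[1mm]
y^{k+1}=y^k+c_k\nabla_y l^{\rho_k}(x^{k+1},y^k).
\end{cases}\tag{1.2}
$$

In Euclidean spaces, local rates without a unique multiplier have been obtained in two ways. Fernández and Solodov [5] and Hang and Sarabi [6] treat the iterates as solutions of a perturbed KKT system under second-order conditions. Rockafellar [11, 12] uses variational sufficiency to extend his interpretation [9] of the method as a dual proximal point algorithm (PPA) to nonconvex problems; see also [14]. On manifolds, a linear rate was proved in [17] under conditions that make the multiplier unique. Zhou, Ding and Zhang [18] removed this restriction by transferring Rockafellar's approach to a tangent space. Their main result, the convergence theorem for the RALM, is stated in [18, Theorems 5.1, 5.2, 5.4, 5.6 and Corollary 5.3].

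The proof in [18], like its model in [12], has several layers. It uses the saddle characterization of variational sufficiency and a local duality theorem. A minimax argument and the Moreau envelope of the dual function then identify (1.2) with an inexact PPA. Dual convergence and rates are imported from the theory of the localized PPA [10], and primal rates from augmented tilt stability [11].

In this paper, we prove the theorem without invoking any of these results. Inequality (3.1) below compares the multiplier before and after one update, and it requires no convexity in $x$. It keeps the multipliers in the region where variational sufficiency applies, forces them to converge, and bounds the primal error. At an exact minimizer of the subproblem it also gives the contraction factor. Our only outside tools are Moreau's theorem and two textbook facts on convex functions. The resulting statements are somewhat stronger than those of [18]; Remark 4.4 makes the comparison.

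Several ingredients have precedents.

- For convex programs, Xu [15, Theorem 3 and Remark 1] used a one-step inequality of the same type and observed that it allows larger errors than the classical analysis.
- Proposition 3.2 is one implication of [11, Theorems 1 and 2], which we reprove. The estimate in Theorem 4.1(i) goes back to [9, 12].
- The factor $1/(1+bc)$ for proximal steps under quadratic growth comes from Kort and Bertsekas [7]; see [2, Section 5.1].
- The convergence argument is the usual quasi-Fejér one [3]. The idea that the iterates approach their limit along normal directions is due to Rockafellar [10], and was extended to Fejér monotone sequences in [1].

Our contribution is to show that, in this nonconvex and localized setting, these arguments can all be run directly on (3.1).

Section 2 fixes notation and recalls the sufficient condition. Section 3 proves the basic inequality and the local convexity of the augmented Lagrangian. Section 4 contains the convergence analysis, and Section 5 concludes.

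## 2. Preliminaries and notations.

Fix a stationary pair $(\bar x,\bar y)$, that is,

$$
\operatorname{grad}f(\bar x)+Dg(\bar x)^*\bar y=0,\qquad \bar y\in\partial\theta(g(\bar x)),
$$

and put $\nu=f(\bar x)+\theta(g(\bar x))$. Let $R=R_{\bar x}$ be a retraction at $\bar x$, so that $R(0)=\bar x$ and $DR(0)=\mathrm{id}$. Let $B\subset T_{\bar x}\mathcal M$ be an open ball about $0$ on which $R$ is a diffeomorphism. Write $f_R=f\circ R$ and $g_R=g\circ R$. For $\xi\in B$ and $\rho\ge0$, set

$$
\phi^\rho(\xi,u)=f_R(\xi)+\theta(g_R(\xi)+u)+\frac\rho2\|u\|^2,
$$

with $\phi^\rho=+\infty$ for $\xi\notin B$. For $\rho>0$, set

$$
\ell^\rho(\xi,y)=l^\rho(R(\xi),y)=\inf_u\{\phi^\rho(\xi,u)-\langle y,u\rangle\}. \tag{2.1}
$$

By Moreau's theorem [13, Theorem 2.26], the function $E(p)=\min_w\{\theta(w)+\frac\rho2\|w-p\|^2\}$ is $C^1$, the minimizer $w(p)$ is unique and continuous in $p$, and $\nabla E(p)=\rho(p-w(p))$. We have $\ell^\rho(\xi,y)=f_R(\xi)+E(g_R(\xi)+y/\rho)-\|y\|^2/(2\rho)$. Hence the infimum in (2.1) is attained at a unique point $u=u^\rho(\xi,y)$, which is continuous in $(\xi,y)$ and is characterized by

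$$
y-\rho u\in\partial\theta(g_R(\xi)+u). \tag{2.2}
$$

Moreover, $\ell^\rho$ is $C^1$ on $B\times\mathbb Y$ and concave in $y$, with

$$
\nabla_y\ell^\rho(\xi,y)=-u,\qquad \nabla_\xi\ell^\rho(\xi,y)=\nabla f_R(\xi)+g_R'(\xi)^*(y-\rho u). \tag{2.3}
$$

Taking $u=0$ in (2.1) gives the first relation below. Stationarity gives the others.

$$
\ell^\rho(0,y)\le\nu\ \ \forall y,\qquad u^\rho(0,\bar y)=0,\qquad \ell^\rho(0,\bar y)=\nu,\qquad\nabla_\xi\ell^\rho(0,\bar y)=0. \tag{2.4}
$$

The next definition is that of [18, Definitions 2.3 and 4.1], following [11].

**Definition 2.1.** *The manifold variational sufficient condition holds at $(\bar x,\bar y)$ under $R$, at level $\bar\rho>0$, if there are open convex neighborhoods $\mathcal A$ of $(0,0)$ and $\mathcal B$ of $(0,\bar y)$, and a proper lsc convex function $h\le\phi^{\bar\rho}$ on $\mathcal A$, such that*

$$
(\mathcal A\times\mathcal B)\cap\operatorname{gph}\partial h=(\mathcal A\times\mathcal B)\cap\operatorname{gph}\partial\phi^{\bar\rho},
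$$

*and $h(\xi,u)=\phi^{\bar\rho}(\xi,u)$ whenever $(\xi,u;v,y)$ lies in this set. The condition is strong if $h$ is strongly convex.*

About $\partial\phi^{\bar\rho}$ we use only that it contains the Fréchet subgradients. We also use two facts on convex functions. A convex function that is finite on an open convex set is continuous there [8, Theorem 10.1]. A closed proper convex function with one nonempty bounded sublevel set has all its sublevel sets bounded [8, Corollary 8.7.1].

A nonnegative sequence $a_k$ tends to $0$ *Q-linearly at rate* $q\in[0,1)$ if, for each $q'>q$, we have $a_{k+1}\le q'a_k$ for all large $k$. It does so *R-linearly at rate* $q$ if it is eventually majorized by such a sequence.

## 3. The localized augmented Lagrangian function.

Fix $\bar\rho>0$ and abbreviate $\ell=\ell^{\bar\rho}$. The following lemma holds for every problem of the form (1.1).

**Lemma 3.1.** *Let $c>0$, $\rho=\bar\rho+c$, $\xi\in B$, $y\in\mathbb Y$ and $y^+=y+c\nabla_y\ell^\rho(\xi,y)$. Then*

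$$
\|y^+-z\|^2\le\|y-z\|^2+2c\,[\ell^\rho(\xi,y)-\ell(\xi,z)]\qquad\forall z\in\mathbb Y, \tag{3.1}
$$

*with equality for $z=y^+$. Moreover, $\nabla_\xi\ell(\xi,y^+)=\nabla_\xi\ell^\rho(\xi,y)$.*

*Proof.* Let $u=u^\rho(\xi,y)$, so that $y^+=y-cu$. Using $u$ as a trial point in the definition of $\ell(\xi,z)$ gives

$$
\begin{aligned}
\ell(\xi,z)\le\phi^{\bar\rho}(\xi,u)-\langle z,u\rangle
&=\ell^\rho(\xi,y)+\langle y-z,u\rangle-\frac c2\|u\|^2\\
&=\ell^\rho(\xi,y)+\frac{\|y-z\|^2-\|y^+-z\|^2}{2c}.
\end{aligned}
$$

This is (3.1). Since $y^+-\bar\rho u=y-\rho u$, (2.2) shows that $u=u^{\bar\rho}(\xi,y^+)$. Thus equality holds for $z=y^+$, and the two gradients agree by (2.3). ∎

Variational sufficiency enters only through the next proposition.

**Proposition 3.2.** *Suppose that the manifold variational sufficient condition holds at $(\bar x,\bar y)$ under $R$ at level $\bar\rho$. Then there are $s\ge0$ and compact convex neighborhoods $\mathcal W\subset B$ of $0$ and $\mathcal Y$ of $\bar y$ such that*

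$$
\ell(\xi',y)\ge\ell(\xi,y)+\langle\nabla_\xi\ell(\xi,y),\xi'-\xi\rangle+\frac s2\|\xi'-\xi\|^2\qquad\forall\,\xi,\xi'\in\mathcal W,\ y\in\mathcal Y. \tag{3.2}
$$

*If the condition is strong, one can take $s>0$.*

*Proof.* Let $s\ge0$ be a modulus of convexity of $h$, positive in the strong case. Write $u=u^{\bar\rho}(\xi,y)$ and $v=\nabla_\xi\ell(\xi,y)$. By continuity and (2.4), there are closed balls $\mathcal W$ and $\mathcal Y$ such that $(\xi,u;v,y)\in\mathcal A\times\mathcal B$ for all $(\xi,y)\in\mathcal W\times\mathcal Y$.

The $C^1$ function $(\xi',u')\mapsto\ell(\xi',y)+\langle y,u'\rangle$ lies below $\phi^{\bar\rho}$ and touches it at $(\xi,u)$. Hence $(v,y)\in\partial\phi^{\bar\rho}(\xi,u)$. By Definition 2.1, $(v,y)\in\partial h(\xi,u)$ and $h(\xi,u)=\phi^{\bar\rho}(\xi,u)$. For $\xi'\in\mathcal W$ and $u'=u^{\bar\rho}(\xi',y)$, it follows that

$$
\ell(\xi',y)\ge h(\xi',u')-\langle y,u'\rangle\ge h(\xi,u)-\langle y,u\rangle+\langle v,\xi'-\xi\rangle+\frac s2\|\xi'-\xi\|^2 .
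$$

Since $h(\xi,u)-\langle y,u\rangle=\ell(\xi,y)$, this is (3.2). ∎

From now on, $\mathcal W\subset B$ and $\mathcal Y$ are *any* closed convex neighborhoods of $0$ and $\bar y$ satisfying (3.2). As in [18, Theorem 5.2], we require $\operatorname{argmin}_{\mathcal W}\ell(\cdot,y)$ to be nonempty and bounded for $y\in\operatorname{int}\mathcal Y$. This is automatic if $\mathcal W$ is compact or $s>0$. Put $\mathcal U=R(\mathcal W)$, and define the local primal and dual functions and the dual solution set by

$$
F(x)=\sup_{y\in\mathcal Y}l^{\bar\rho}(x,y),\qquad H(y)=\inf_{\xi\in\mathcal W}\ell(\xi,y),\qquad Z=\operatorname*{argmax}_{\mathcal Y}H .
$$

The function $H$ is concave and upper semicontinuous. It is finite, hence continuous, on $\operatorname{int}\mathcal Y$. By (2.4) and (3.2), $H\le\nu=H(\bar y)$. Thus $Z$ is a closed convex set containing $\bar y$.

If $z\in Z$, then $\nu=H(z)\le\ell(0,z)\le\nu$. So the interior point $0$ minimizes $\ell(\cdot,z)$ on $\mathcal W$, and (3.2) yields

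$$
\ell(\xi,z)\ge\nu+\frac s2\|\xi\|^2\qquad\forall\,\xi\in\mathcal W,\ z\in Z. \tag{3.3}
$$

## 4. Convergence analysis of the RALM.

We run (1.2) on $\mathcal U=R(\mathcal W)$ with $\rho_k=\bar\rho+c_k$, where $0<c_k\to c_\infty\in(0,\infty]$. Write $x^k=R(\xi^k)$ and $\bar x^k=R(\bar\xi^k)$ with $\xi^k,\bar\xi^k\in\mathcal W$, and set

$$
m_k=\inf_{\mathcal W}\ell^{\rho_k}(\cdot,y^k),\qquad e_k=\big(2c_k[\ell^{\rho_k}(\xi^{k+1},y^k)-m_k]\big)^{1/2},\qquad d_k=\operatorname{dist}(y^k,Z).
$$

For tolerances $\varepsilon_k\in(0,1)$ with $\sum_k\varepsilon_k^2<\infty$, consider the stopping criteria

$$
e_k\le
\begin{cases}
\text{(a)}&\varepsilon_k,\\
\text{(b)}&\varepsilon_k\min\{1,\|y^{k+1}-y^k\|\},\\
\text{(c)}&\varepsilon_k\min\{1,\|y^{k+1}-y^k\|^2\}.
\end{cases}\tag{4.1}
$$

These are the criteria of [18, (5.7)], and each implies the one above it. Let $z^0$ be the projection of $y^0$ onto $Z$. The requirement on the starting point is

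$$
\mathcal D:=\Big\{y\ \Big|\ \|y-z^0\|^2\le d_0^2+\sum_k\varepsilon_k^2\Big\}\subset\operatorname{int}\mathcal Y. \tag{4.2}
$$

**Theorem 4.1.** *Suppose that the manifold variational sufficient condition holds at $(\bar x,\bar y)$ under $R$ at level $\bar\rho$, and let $\mathcal W$ and $\mathcal Y$ be as in Section 3. Let the RALM be run as above, subject to (4.1a) and (4.2). Then the following hold.*

*(i) Every subproblem has an exact minimizer $\bar x^{k+1}$. The corresponding multiplier $p^k=y^k+c_k\nabla_yl^{\rho_k}(\bar x^{k+1},y^k)$ is the unique maximizer of $H-\frac1{2c_k}\|\cdot-y^k\|^2$ on $\mathcal Y$. All $y^k$ and $p^k$ lie in $\mathcal D$, and $\|y^{k+1}-p^k\|\le e_k$.*

*(ii) The sequences $\{y^k\}$ and $\{p^k\}$ converge to a point $y^*\in Z\cap\mathcal D$, and $H(y^k)\to\nu$.*

*(iii) The sequence $\{x^k\}$ stays in a compact subset of $\mathcal U$. Each of its accumulation points minimizes both $F$ and $f+\theta\circ g$ over $\mathcal U$, with value $\nu$.*

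*Proof.* (i) Taking $z=\bar y$ in (3.1) gives

$$
\ell(\xi,\bar y)\le\ell^{\rho_k}(\xi,y^k)+\frac1{2c_k}\|y^k-\bar y\|^2\qquad\forall\xi\in\mathcal W. \tag{4.3}
$$

The convex function $\ell(\cdot,\bar y)$ has bounded sublevel sets in $\mathcal W$. Hence so does $\ell^{\rho_k}(\cdot,y^k)$, and $\bar\xi^{k+1}$ exists. By (2.4), $m_k\le\nu$.

Now apply (3.1) at $\xi^{k+1}$ and at $\bar\xi^{k+1}$, and insert (3.3). For every $z\in Z$,

$$
\|y^{k+1}-z\|^2+sc_k\|\xi^{k+1}\|^2+2c_k(\nu-m_k)\le\|y^k-z\|^2+e_k^2, \tag{4.4}
$$

$$
\|p^k-z\|^2+sc_k\|\bar\xi^{k+1}\|^2+2c_k(\nu-m_k)\le\|y^k-z\|^2. \tag{4.5}
$$

All terms on the left are nonnegative. In particular,

$$
\|y^j-z\|^2\le\|y^k-z\|^2+\sum_{i\ge k}e_i^2\qquad\forall\, j\ge k,\ z\in Z. \tag{4.6}
$$

With $z=z^0$, (4.6) and (4.5) place every $y^k$ and $p^k$ in $\mathcal D\subset\mathcal Y$.

By Lemma 3.1, $\ell(\cdot,p^k)$ and $\ell^{\rho_k}(\cdot,y^k)$ have the same gradient at $\bar\xi^{k+1}$. Optimality of $\bar\xi^{k+1}$ therefore gives $\langle\nabla_\xi\ell(\bar\xi^{k+1},p^k),\xi-\bar\xi^{k+1}\rangle\ge0$ for $\xi\in\mathcal W$. By (3.2), $\ell(\bar\xi^{k+1},p^k)=H(p^k)$, and the equality case of (3.1) reads

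$$
m_k=H(p^k)-\frac1{2c_k}\|p^k-y^k\|^2. \tag{4.7}
$$

For $z\in\mathcal Y$, (3.1) at $\bar\xi^{k+1}$ and $H(z)\le\ell(\bar\xi^{k+1},z)$ give

$$
H(z)-\frac1{2c_k}\|z-y^k\|^2\le m_k-\frac1{2c_k}\|z-p^k\|^2 .
$$

So $p^k$ is the asserted unique maximizer. Finally, (3.1) at $\xi^{k+1}$ with $z=p^k$, followed by (4.7), gives

$$
\|y^{k+1}-p^k\|^2\le\|y^k-p^k\|^2+2c_k[m_k-H(p^k)]+e_k^2=e_k^2 .
$$

(ii) Summing (4.4) with $z=z^0$ shows that $2c_k(\nu-m_k)\to0$. By (4.7),

$$
2c_k(\nu-m_k)=2c_k[\nu-H(p^k)]+\|p^k-y^k\|^2. \tag{4.8}
$$

Since $\inf_kc_k>0$, we obtain $H(p^k)\to\nu$ and $p^k-y^k\to0$. As $H$ is continuous on the compact set $\mathcal D$, the sequence $\{y^k\}$ has an accumulation point $y^*\in Z\cap\mathcal D$. Then (4.6) with $z=y^*$ forces $y^k\to y^*$. Consequently $p^k\to y^*$ and $H(y^k)\to\nu$.

(iii) We have $\ell^{\rho_k}(\xi^{k+1},y^k)\le\nu+e_k^2/(2c_k)$. By (4.3), $\{\xi^k\}$ stays in a sublevel set of $\ell(\cdot,\bar y)$ in $\mathcal W$, which is compact. Let $u^k=u^{\rho_k}(\xi^{k+1},y^k)=(y^k-y^{k+1})/c_k$. Then $u^k\to0$ and

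$$
\phi^0(\xi^{k+1},u^k)-\langle y^k,u^k\rangle\le\ell^{\rho_k}(\xi^{k+1},y^k)\le\nu+\frac{e_k^2}{2c_k}.
$$

By lower semicontinuity, $\phi^0(\hat\xi,0)\le\nu$ at every accumulation point $\hat\xi$. On the other hand, $\nu\le\ell(\xi,\bar y)\le F(R(\xi))\le\phi^0(\xi,0)$ for all $\xi\in\mathcal W$. This proves (iii). ∎

We record two consequences. Let $\delta_k=\operatorname{dist}(p^k,Z)$. Take $z$ in (4.5) to be the projection of $y^k$ onto $Z$, and use (4.8). This gives

$$
\delta_k^2+2c_k[\nu-H(p^k)]+\|p^k-y^k\|^2\le d_k^2. \tag{4.9}
$$

In particular, $\|y^{k+1}-y^k\|\le e_k+d_k$. Thus (4.1b) implies

$$
e_k\le\frac{\varepsilon_k}{1-\varepsilon_k}\,d_k. \tag{4.10}
$$

**Theorem 4.2.** *In the setting of Theorem 4.1, suppose that (4.1b) is used and that, for some $b>0$,*

$$
H(y)\le\nu-b\operatorname{dist}^2(y,Z)\qquad\text{for all $y$ near }y^*. \tag{4.11}
$$

*Then both $\operatorname{dist}(y^k,Z)$ and $\|y^k-y^*\|$ tend to $0$ Q-linearly at rate $q=1/(1+bc_\infty)$, where $q=0$ if $c_\infty=\infty$.*

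*Proof.* Throughout, $k$ is large. Insert (4.11) and $\|p^k-y^k\|\ge|d_k-\delta_k|$ into (4.9):

$$
(1+2bc_k)\delta_k^2+(d_k-\delta_k)^2\le d_k^2 .
$$

Expanding gives $(1+bc_k)\delta_k\le d_k$. By (4.10),

$$
d_{k+1}\le\delta_k+e_k\le\Big(\frac1{1+bc_k}+\frac{\varepsilon_k}{1-\varepsilon_k}\Big)d_k ,
$$

which proves the first assertion.

Let $t_k=\|y^k-y^*\|\ge d_k$. If $t_k=0$ for some $k$, then (4.9) and (4.10) show that $\{y^k\}$ is constant from then on. Otherwise, it suffices to prove that $d_k/t_k\to1$. Since $d_k$ is eventually nonincreasing, (4.10) gives

$$
\sum_{i\ge k}e_i^2\le4d_k^2\sum_{i\ge k}\varepsilon_i^2\le t_k^2 .
$$

Letting $j\to\infty$ in (4.6), we get $\|y^*-z\|^2\le\|y^k-z\|^2+t_k^2$ for all $z\in Z$. With the unit vectors $w^k=(y^k-y^*)/t_k$, this says

$$
\langle w^k,z-y^*\rangle\le t_k\qquad\forall z\in Z .
$$

Every accumulation point $w$ of $\{w^k\}$ therefore satisfies $\langle w,z-y^*\rangle\le0$ on $Z$. Hence

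$$
\|y^k-z\|\ge\langle w,y^k-z\rangle\ge t_k\langle w,w^k\rangle\qquad\forall z\in Z,
$$

and so $\langle w,w^k\rangle\le d_k/t_k\le1$. Thus $d_k/t_k\to1$ along every subsequence on which $w^k$ converges. By compactness of the unit sphere, $d_k/t_k\to1$. ∎

The primal rates can now be read off from (4.4) and (4.5).

**Theorem 4.3.** *In the setting of Theorem 4.1, suppose that the sufficient condition is strong, with $s>0$ in (3.2). Then $x^k\to\bar x$ and $\bar x^k\to\bar x$. Moreover, there is $C>0$ such that the following hold for all large $k$:*

*(i) $d_{\mathcal M}(\bar x^{k+1},\bar x)\le Cd_k$;*

*(ii) $d_{\mathcal M}(x^{k+1},\bar x)\le Cd_k$, if (4.1b) is used;*

*(iii) $d_{\mathcal M}(x^{k+1},\bar x)\le C(d_k+\|y^{k+1}-y^k\|)$, if for some fixed $\kappa$ the iterates satisfy*

$$
\|\operatorname{grad}_xl^{\rho_k}(x^{k+1},y^k)\|\le\kappa\|y^{k+1}-y^k\|. \tag{4.12}
$$

*Consequently, if $d_k\to0$ Q-linearly, then $\bar x^k\to\bar x$ R-linearly at the same rate, and so does $x^k$ under (4.1b). If $y^k\to y^*$ Q-linearly and (4.12) holds, then $x^k\to\bar x$ R-linearly at the same rate.*

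*Proof.* Take $z$ in (4.4) and (4.5) to be the projection of $y^k$ onto $Z$. Then

$$
sc_k\|\bar\xi^{k+1}\|^2\le d_k^2,\qquad sc_k\|\xi^{k+1}\|^2\le d_k^2+e_k^2, \tag{4.13}
$$

so both sequences tend to $0$. For small $\xi$ we have $\|DR(\xi)\|\le2$, and hence $d_{\mathcal M}(R(\xi),\bar x)\le2\|\xi\|$. This proves convergence and (i). Together with (4.10), it proves (ii).

For (iii), let $v=\nabla_\xi\ell^{\rho_k}(\xi^{k+1},y^k)=\nabla_\xi\ell(\xi^{k+1},y^{k+1})$. The chain rule and (4.12) give $\|v\|\le2\kappa\|y^{k+1}-y^k\|$ for large $k$. Apply (3.1) with $z=y^{k+1}$ at $\xi^{k+1}$, where it is an equality, and at $\bar\xi^{k+1}$. Subtracting and then using (3.2), we obtain

$$
\frac{e_k^2}{2c_k}\le\ell(\xi^{k+1},y^{k+1})-\ell(\bar\xi^{k+1},y^{k+1})\le\frac{\|v\|^2}{2s}.
$$

Substitution in (4.13) gives (iii). The last assertions follow from (i)–(iii), since $d_k+\|y^{k+1}-y^k\|\le2\|y^k-y^*\|+\|y^{k+1}-y^*\|$. ∎

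*Remark 4.4.* Theorems 4.1–4.3 contain the conclusions for the RALM of [18, Theorems 5.1, 5.2, 5.4, 5.6 and Corollary 5.3].

- In [18], the tolerances are summable, and $\mathcal Y$ contains the open ball of radius $3\eta$ about $y^0$ for some $\eta>d_0+\sum_k\varepsilon_k$. Then $\mathcal D$ lies in the open ball of radius $\eta$ about $z^0$, so (4.2) holds.
- Theorem 4.1(i) is the estimate [18, (5.9)]. It shows that each criterion in (4.1) implies the corresponding PPA criterion of [18, (5.3)].
- The growth condition (4.11) is the hypothesis of [18, Theorem 5.4]. The rate obtained there is $1/\sqrt{1+b^2c_\infty^2}$, which is at least $1/(1+bc_\infty)$.
- In [18], Q-linear convergence of $y^k$ requires (4.1c), and R-linear convergence of $x^k$ requires (4.12) as well. Here (4.1b) suffices for both.

*Remark 4.5.* The rate in [18, Theorem 5.4] is printed with the symbol $\rho_\infty$. It has to be read as the limit $c_\infty$ of the proximal parameters, as we have done, and not as $\lim_k\rho_k$. To see this, take $\mathcal M=\mathcal W=\mathcal Y=\mathbb R$, $f=0$, $g(x)=x$, and let $\theta$ be the indicator function of $\{0\}$. With $\bar\rho=9$ and $\rho_k=10$, we have $H(y)=-y^2/18$, so $b=1/18$. The exact iteration is $y^{k+1}=0.9\,y^k$, whereas $1/\sqrt{1+100b^2}<0.88$.

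## 5. Conclusion.

The convergence theorem of Zhou, Ding and Zhang follows from inequality (3.1) and the local convexity (3.2), both of which take a few lines to derive from the definitions. Under the localization and step size rule of Section 4, variational sufficiency gives convergence of the multipliers. Dual quadratic growth and criterion (4.1b) give their Q-linear rate, and strong sufficiency transfers this rate to the primal iterates in the R-linear sense. The second-order characterizations, the sufficient condition for (4.11) and the semismooth Newton analysis in [18] are separate results, which we have neither used nor reproved.

## REFERENCES

[1] H. H. Bauschke, M. Krishan Lal, and X. Wang, *Directional asymptotics of Fejér monotone sequences*, arXiv:2106.15037, 2021.

[2] D. P. Bertsekas, *Convex Optimization Algorithms*, Athena Scientific, 2015.

[3] P. L. Combettes, *Quasi-Fejérian analysis of some optimization algorithms*, in Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications, Elsevier, 2001, pp. 115–152.

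[4] K. Deng and Z. Peng, *An inexact augmented Lagrangian method for nonsmooth optimization on Riemannian manifold*, arXiv:1911.09900, 2019.

[5] D. Fernández and M. V. Solodov, *Local convergence of exact and inexact augmented Lagrangian methods under the second-order sufficient optimality condition*, SIAM Journal on Optimization, 22 (2012), pp. 384–407.

[6] N. T. V. Hang and E. Sarabi, *Convergence of augmented Lagrangian methods for composite optimization problems*, arXiv:2307.15627, 2023.

[7] B. W. Kort and D. P. Bertsekas, *Combined primal-dual and penalty methods for convex programming*, SIAM Journal on Control and Optimization, 14 (1976), pp. 268–294.

[8] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.

[9] R. T. Rockafellar, *Augmented Lagrangians and applications of the proximal point algorithm in convex programming*, Mathematics of Operations Research, 1 (1976), pp. 97–116.

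[10] R. T. Rockafellar, *Advances in convergence and scope of the proximal point algorithm*, Journal of Nonlinear and Convex Analysis, 22 (2021), pp. 2347–2374.

[11] R. T. Rockafellar, *Augmented Lagrangians and hidden convexity in sufficient conditions for local optimality*, Mathematical Programming, 198 (2023), pp. 159–194.

[12] R. T. Rockafellar, *Convergence of augmented Lagrangian methods in extensions beyond nonlinear programming*, Mathematical Programming, 199 (2023), pp. 375–420.

[13] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer, 2009.

[14] S. Wang, C. Ding, Y. Zhang, and X. Zhao, *Strong variational sufficiency for nonlinear semidefinite programming and its implications*, arXiv:2210.04448, 2022.

[15] Y. Xu, *Iteration complexity of inexact augmented Lagrangian methods for constrained convex programming*, arXiv:1711.05812, 2017.

[16] Y. Zhou, C. Bao, C. Ding, and J. Zhu, *A semismooth Newton based augmented Lagrangian method for nonsmooth optimization on matrix manifolds*, Mathematical Programming, 201 (2023), pp. 1–61.

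[17] Y. Zhou, C. Bao, and C. Ding, *On the robust isolated calmness of a class of nonsmooth optimizations on Riemannian manifolds and its applications*, arXiv:2208.07518, 2022.

[18] Y. Zhou, C. Ding, and Y. Zhang, *Strong variational sufficiency of nonsmooth optimization problems on Riemannian manifolds*, arXiv:2308.06793, version of October 31, 2023.
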